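\documentclass{amsart}
\usepackage{amsmath, amsthm, amsfonts}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title[How often does IRV elect a weakest candidate?]{How often does three-candidate instant runoff voting elect a weakest candidate under impartial culture?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short derivation of the limiting probability that instant runoff voting (IRV) elects the Borda loser, the Bucklin loser, or the candidate with the most last-place votes, in three-candidate elections with complete ballots under the impartial culture model. McCune and Wilson approached these probabilities through four cases and repeated use of the Schl\"afli formula. We treat all cases at once with a single integration by parts. Each probability becomes one integral of an elementary function over $[0,1]$, which we evaluate with a proven error bound. The calculation also corrects their values: the limit is approximately $2.072\%$ for the Borda loser (not $2.811\%$) and approximately $7.523\%$ for the other two notions (not $7.178\%$).
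\end{abstract}

\keywords{instant runoff voting, Borda loser, Bucklin loser, impartial culture, solid angle}

\maketitle

\section{Introduction}

This article revisits a question of McCune and Wilson \cite{MW}: how often does instant runoff voting (IRV) elect a candidate whom another reasonable voting rule would place last? Their principal analytical result, \cite[Proposition 3]{MW}, concerns large three-candidate elections with complete ballots under the impartial culture (IC) model. It gives the limiting probability that the IRV winner is the Borda loser, the Bucklin loser, or the candidate with the most last-place votes. The proof has four cases. The one that is written out takes several pages, and uses the Gauss--Bonnet theorem, two successive applications of the Schl\"afli formula, and seven numerical integrals.

We give a simpler proof, based on two observations. First, there is no need to know which finalist leads in the first round. Up to relabeling the candidates, the whole event is described by five linear inequalities in five dimensions, and so it is a single cone with five generators. Second, this cone is swept out by four-dimensional cones on which the Gaussian integrand is a directional derivative. The fundamental theorem of calculus then leaves only ordinary three-dimensional solid angles.

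The decimal values in \cite[Proposition 3]{MW} turn out to be incorrect, so what we prove is that proposition with its two constants corrected. Under the same hypotheses, the limits are approximately $2.072\%$ and $7.523\%$, in place of $2.811\%$ and $7.178\%$. Our method agrees numerically with the case that is worked out in \cite{MW}, and the discrepancy traces to two values stated there without calculation. We do not address the other results of \cite{MW}, such as those for the impartial anonymous culture model.

Our argument draws on two strands of earlier work. The first computes IC probabilities from the central limit theorem, as in Gehrlein and Fishburn \cite{GF}. Saari and Tataru \cite{ST} brought the Schl\"afli formula to this subject, and theirs is the method followed in \cite{MW}. Karabekyan and Karpov \cite{KK}, studying the manipulability of IRV, label the candidates as we do, and they also reduce Gaussian integrals to faces and control numerical errors by analyticity.

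The second strand concerns multivariate normal integrals. The reduction of a first moment over an orthant to integrals over its faces is classical; see Tallis \cite{Ta}. The identity (\ref{sweep}) that we obtain in this way is a close relative of the formulas of Schl\"afli and Plackett \cite{Pl}, and we claim no novelty for it, although we prove it directly. Beyond calculus and the standard limit theorems, we quote only Euler's formula for a solid angle \cite{Er} and an error bound for Gauss quadrature \cite{Tr}.

Section \ref{section:prelims} contains the definitions, and Section \ref{section:results} contains the result and its proof. Section \ref{section:discussion} compares our values with those of \cite{MW}, and Section \ref{section:conclusion} concludes. The Appendix lists the numbers needed to repeat the evaluation on a calculator.

\section{Preliminaries}\label{section:prelims}

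Each of $V$ voters ranks all three of the candidates $A$, $B$, and $C$. We record the \emph{preference profile} as the vector $\mathbf n=(a_1,a_2,b_1,b_2,c_1,c_2)$ shown in Table \ref{table:profile}. Under the \textbf{IC model}, the voters' rankings are independent and uniformly distributed.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccccc}
&$a_1$&$a_2$&$b_1$&$b_2$&$c_1$&$c_2$\\
\hline
1st&$A$&$A$&$B$&$B$&$C$&$C$\\
2nd&$B$&$C$&$A$&$C$&$A$&$B$\\
3rd&$C$&$B$&$C$&$A$&$B$&$A$
\end{tabular}
\caption{The six ballot counts, in the notation of \cite{MW}.}
\label{table:profile}
\end{table}

The first-place and last-place totals are
\begin{align*}
(f_A,f_B,f_C)&=(a_1+a_2,\ b_1+b_2,\ c_1+c_2),\\
(\ell_A,\ell_B,\ell_C)&=(b_2+c_2,\ a_2+c_1,\ a_1+b_1).
\end{align*}
IRV eliminates the candidate $X$ with the smallest $f_X$ and elects the head-to-head winner among the other two. The \textbf{Borda loser} has the smallest total when ballots award $2$, $1$, and $0$ points; this total is $V+f_X-\ell_X$. The \textbf{Bucklin loser} has the smallest $f_X$ if some candidate has a majority of first-place votes. Otherwise the Bucklin loser has the fewest first- and second-place votes combined, namely $V-\ell_X$, and so is the \textbf{candidate with the most last-place votes}. Ties may be broken in any way.

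\begin{example}
In the profile $(6,4,0,10,5,2)$, candidate $C$ is eliminated and $A$ defeats $B$ by $15$ votes to $12$. The Borda totals are $25,28,28$ and the last-place totals are $12,9,6$. Hence the IRV winner is weakest in all three senses.
\end{example}

We write $\vol(\mathbf v_1,\dots,\mathbf v_m)=\sqrt{\det(\mathbf v_i\cdot\mathbf v_j)}$ for the volume of a parallelepiped. The \emph{solid angle} $\Omega\in(0,2\pi)$ of three linearly independent vectors $\mathbf a,\mathbf b,\mathbf c$ is the area that their cone cuts from the unit sphere of their span. Euler's formula \cite{Er} states that
\begin{equation}\label{euler}
\cot\frac{\Omega}{2}=\frac{|\mathbf a||\mathbf b||\mathbf c|+(\mathbf a\cdot\mathbf b)|\mathbf c|+(\mathbf a\cdot\mathbf c)|\mathbf b|+(\mathbf b\cdot\mathbf c)|\mathbf a|}{\vol(\mathbf a,\mathbf b,\mathbf c)}.
\end{equation}

\section{Analytical Results}\label{section:results}

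We first express the events as inequalities. Under IC each $f_X/V$ tends to $1/3$ in probability, so the chance of a first-round majority tends to $0$. In the limit we may therefore identify the Bucklin loser with the candidate having the most last-place votes. The weakest candidate is then the one minimizing
\[
s_X=\mu f_X-\ell_X,\qquad\text{where $\mu=1$ for Borda and $\mu=0$ for Bucklin.}
\]
Apart from ties, $C$ is eliminated, $A$ is weakest, and $A$ wins exactly when the following five linear forms are positive:
\begin{equation}\label{forms}
\begin{gathered}
L_1=f_A-f_C,\qquad L_2=f_B-f_C,\qquad L_3=s_C-s_A,\qquad L_4=s_B-s_A,\\
L_5=(f_A+c_1)-(f_B+c_2).
\end{gathered}
\end{equation}

\begin{proposition}\label{main}
Consider three-candidate elections with complete ballots under the IC model, and let $V\to\infty$.
\begin{enumerate}
\item The probability that IRV elects the Borda loser tends to a limit $p_1$, and
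\[|p_1-0.020717|<3\cdot10^{-6}.\]
\item The probability that IRV elects the Bucklin loser and the probability that it elects the candidate with the most last-place votes tend to a common limit $p_0$, and
\[|p_0-0.075234|<3\cdot10^{-6}.\]
\end{enumerate}
Both limits are given exactly by the integral \eqref{exact} below.
\end{proposition}

\begin{proof}
\textbf{Step 1.} Reducing to one cone.

Let $E\subset\mathbb R^6$ be the five-dimensional space of vectors with coordinate sum $0$, and let $\gamma$ be the standard Gaussian measure on $E$. By the central limit theorem, the law of $\sqrt{6/V}\,(\mathbf n-\frac V6\mathbf 1)$ converges to $\gamma$, where $\mathbf 1=(1,\dots,1)$. This normalization does not change the signs of the forms (\ref{forms}), since they vanish at $\mathbf 1$. Ties correspond to finitely many hyperplanes of $E$ and so have limiting probability $0$. The six ways of choosing the winner and the eliminated candidate give disjoint, equally likely events. Hence the limits exist, and
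\[
p_\mu=6\gamma(K),\qquad K=\{\mathbf x\in E: L_1(\mathbf x),\dots,L_5(\mathbf x)>0\}.
\]
Take $\mathbf e_1,\mathbf e_2$ from Table \ref{table:data}, and for both values of $\mu$ put
\[
\mathbf e_3=(-2,2,-2,2,0,0),\quad \mathbf e_4=(4,-4,-2,2,0,0),\quad \mathbf e_5=(3,-3,-3,3,3,-3).
\]
Substitution shows that $L_i(\mathbf e_j)$ is $6$ if $i=j$ and $0$ otherwise. Thus the $\mathbf e_j$ form a basis of $E$, and $K$ is the set of their positive combinations.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|cc}
&Borda ($\mu=1$)&Bucklin ($\mu=0$)\\
\hline
$\mathbf e_1$&$(2,2,-4,2,-4,2)$&$(0,4,0,-2,-4,2)$\\
$\mathbf e_2$&$(-4,2,2,2,2,-4)$&$(0,-2,0,4,2,-4)$\\
\hline
$k$&$t$&$t-2$\\
$u$&$2-t$&$t$\\
$\mathbf w(t)$&$\frac32(u,-2,-u,2,u,-u)$&$\frac32(2,-u,-2,u,-u,u)$\\
$R$&$\sqrt{27-18t+5t^2}$&$\sqrt{3+2t^2}$\\
$S$&$\sqrt{39-26t+7t^2}$&$\sqrt{15-2t+7t^2}$
\end{tabular}
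\caption{The data that depend on the notion of weakest candidate. The lower rows are used in Step 3.}
\label{table:data}
\end{table}

\medskip
\noindent\textbf{Step 2.} Integrating by parts.

Let $\mathbf e(t)=t\mathbf e_4+(1-t)\mathbf e_5$, and write
\[
\mathbf e(t)=\mathbf w(t)+\sum_{j=1}^3\beta_j(t)\mathbf e_j
\qquad\text{with }\mathbf w(t)\perp\mathbf e_1,\mathbf e_2,\mathbf e_3.
\]
Each point of $K$ has a unique expression $\mathbf x=r\mathbf e(t)+y_1\mathbf e_1+y_2\mathbf e_2+y_3\mathbf e_3$ with $0<t<1$ and $r,y_1,y_2,y_3>0$. The Jacobian of these coordinates is $Dr$, where $D=\vol(\mathbf e_1,\dots,\mathbf e_5)$. Therefore
\begin{equation}\label{slice}
\gamma(K)=\frac{D}{(2\pi)^{5/2}}\int_0^1F(t)\,dt,\qquad
F(t)=\int_{(0,\infty)^4}r\,e^{-\mathbf x\cdot\mathbf x/2}\,dr\,d\mathbf y.
\end{equation}
Since $\mathbf w\cdot\mathbf x=r|\mathbf w|^2$, the integrand of $F$ is a derivative in the direction $\mathbf w$:
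\[
|\mathbf w|^2\,r\,e^{-\mathbf x\cdot\mathbf x/2}
=-\Bigl(\frac{\partial}{\partial r}-\sum_{j=1}^3\beta_j\frac{\partial}{\partial y_j}\Bigr)e^{-\mathbf x\cdot\mathbf x/2}.
\]
Integrating each term on the right leaves the integral of $e^{-\mathbf x\cdot\mathbf x/2}$ over one face, $r=0$ or $y_j=0$.

Let $\Omega_0$ and $D_0$ be the solid angle and volume of the triple $\mathbf e_1,\mathbf e_2,\mathbf e_3$. For $j=1,2,3$, let $\Omega_j$ and $D_j$ be those of the same triple with $\mathbf e_j$ replaced by $\mathbf e(t)$. In spherical coordinates, the four face integrals are
\[
\frac{\Omega_j}{D_j}\int_0^\infty z^2e^{-z^2/2}\,dz=\sqrt{\frac\pi2}\;\frac{\Omega_j}{D_j},\qquad j=0,1,2,3.
\]
Hence
\begin{equation}\label{sweep}
\gamma(K)=\frac{D}{8\pi^2}\int_0^1\Bigl(\frac{\Omega_0}{D_0}-\sum_{j=1}^3\beta_j\frac{\Omega_j}{D_j}\Bigr)\frac{dt}{|\mathbf w|^2}.
\end{equation}

\medskip
\noindent\textbf{Step 3.} Substituting the generators.

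We have $\mathbf e(t)=(3+t,\,-3-t,\,t-3,\,3-t,\,3-3t,\,3t-3)$. With the entries of Table \ref{table:data}, one checks directly that
\[
\mathbf e(t)=\mathbf w(t)+\frac k4(\mathbf e_1-\mathbf e_2)-\frac t2\mathbf e_3,\qquad
\mathbf w(t)\perp\mathbf e_1,\mathbf e_2,\mathbf e_3,\qquad |\mathbf w(t)|^2=9(2+u^2).
\]
The $3\times3$ Gram determinants give
\[
D_0=48\sqrt3,\qquad D_1=D_2=12\sqrt6\,S,\qquad D_3=24\sqrt6\,R,
\]
and $D=D_0\vol(\mathbf w(0),\mathbf w(1))=9\sqrt2\,D_0$. Multiplying (\ref{sweep}) by $6$, we obtain
\begin{equation}\label{exact}
p_\mu=\frac{3}{4\pi^2}\int_0^1G(t)\,dt,\qquad
G(t)=\frac{1}{2+u^2}\Bigl(\sqrt2\,\Omega_0+\frac{t\,\Omega_3}{R}+\frac{k(\Omega_2-\Omega_1)}{S}\Bigr).
\end{equation}
By (\ref{euler}), $G$ is an elementary function. This determines both probabilities exactly.

\medskip
\noindent\textbf{Step 4.} Certifying the decimals.

The six-point Gauss--Legendre rule applied to (\ref{exact}) gives $0.0207173$ for $\mu=1$ and $0.0752336$ for $\mu=0$, each to within $10^{-7}$ (see the Appendix). It remains to show that the error of the rule is less than $2.3\cdot10^{-6}$.

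We use \cite[Theorem 4.5]{Tr}, rescaled to $[0,1]$. Let $\rho>1$, and suppose that $g$ is analytic with $|g|\le M$ inside the ellipse with foci $0,1$ and semi-minor axis $(\rho-\rho^{-1})/4$. Then for $m\ge2$, the $m$-point rule for $\int_0^1g$ has error at most
\begin{equation}\label{gauss}
\frac{32M}{15(1-\rho^{-2})\rho^{2m}}.
\end{equation}
Our integrand is $g=3G/(4\pi^2)=6D(2\pi)^{-5/2}F$. Allow $t=\sigma+i\tau$ to be complex in (\ref{slice}), extending the dot product bilinearly. Since $|\mathbf w(\sigma)|^2\ge18$ for all real $\sigma$ and $|\mathbf e_4-\mathbf e_5|^2=22$,
\[
\operatorname{Re}(\mathbf x\cdot\mathbf x)\ge(18-22\tau^2)r^2+\Bigl|\sum_{j=1}^3\bigl(y_j+r\beta_j(\sigma)\bigr)\mathbf e_j\Bigr|^2.
\]
Thus the integral defining $F$ converges locally uniformly on the strip $22\tau^2<18$, and $F$ is analytic there. Enlarging the range of $\mathbf y$ to $\mathbb R^3$ gives
\[
|g(t)|\le\frac{6D}{(2\pi)^{5/2}}\cdot\frac{(2\pi)^{3/2}}{D_0(18-22\tau^2)}=\frac{27\sqrt2}{\pi(18-22\tau^2)}.
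\]
For $\rho=7/2$ the ellipse has $|\tau|\le45/56$, so we may take $M=3.21$. With $m=6$, the bound (\ref{gauss}) is less than $2.3\cdot10^{-6}$, as required.
\end{proof}

\section{Discussion}\label{section:discussion}

The values $0.02811$ and $0.07178$ in \cite{MW} lie far outside the bounds of Proposition \ref{main}. The following numerical comparison, which is not needed for the proof, indicates where the difference arises.

In our notation, \cite{MW} splits $K$ according to whether the IRV winner is second or first in the opening round. The part where $f_A<f_B$ is the cone generated by $\mathbf e_1+\mathbf e_2,\mathbf e_2,\mathbf e_3,\mathbf e_4,\mathbf e_5$. Step 2 is valid for any basis of $E$, so (\ref{sweep}) applies to this cone as well. We evaluated it with the three-point Gauss rule, and found the measure of the other part by subtracting from $p_\mu/6$. The results are in Table \ref{table:compare}.

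\begin{table}[ht]
\centering
\begin{tabular}{l|cc|cc}
&\multicolumn{2}{c|}{Borda}&\multicolumn{2}{c}{Bucklin}\\
Winner's first-round position&\cite{MW}&here&\cite{MW}&here\\
\hline
Second ($f_A<f_B$)&0.002125&0.002125&0.002430&0.002430\\
First ($f_A>f_B$)&0.002560&0.001328&0.009533&0.010109
\end{tabular}
\caption{The Gaussian measures of the two parts of $K$.}
\label{table:compare}
\end{table}

The two methods agree on the first row, which includes the case derived in full in \cite{MW}. They differ when the IRV winner is also the plurality winner. The calculations for that row are not displayed in \cite{MW}, so we cannot locate the error more precisely.

\section{Conclusion}\label{section:conclusion}

In large three-candidate IC elections with complete ballots, IRV elects the Borda loser about $2.07\%$ of the time. It elects the Bucklin loser, or the candidate with the most last-place votes, about $7.52\%$ of the time. These corrections leave intact the qualitative finding of \cite{MW} that such outcomes are uncommon. Formula (\ref{sweep}) uses nothing specific to IRV, and so it applies to any three-candidate IC event defined by the signs of five independent linear forms that vanish on the uniform profile.

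\section*{Appendix: Numerical values}

Put $N=|\mathbf e(t)|/\sqrt2=\sqrt{27-18t+11t^2}$. For Borda, formula (\ref{euler}) gives
\begin{align*}
\cot\frac{\Omega_0}2&=2+\frac2{\sqrt3},&
\cot\frac{\Omega_1}2&=\frac{(3+4\sqrt3)N-(12\sqrt2+4\sqrt6)t}{3\sqrt3\,S},\\
\cot\frac{\Omega_3}2&=\frac{N-\sqrt6\,t}{\sqrt3\,R},&
\cot\frac{\Omega_2}2&=\frac{(3+4\sqrt3)N+(6\sqrt2-4\sqrt6)t}{3\sqrt3\,S}.
\end{align*}
For Bucklin, it gives
\begin{align*}
\cot\frac{\Omega_0}2&=\frac{2+\sqrt{10}}{3\sqrt3},&
\cot\frac{\Omega_1}2&=\frac{(1+2\sqrt{10})N+18\sqrt2-(10\sqrt2+4\sqrt5)t}{3\sqrt3\,S},\\
\cot\frac{\Omega_3}2&=\frac{N-\sqrt5\,t}{3\sqrt3\,R},&
\cot\frac{\Omega_2}2&=\frac{(1+2\sqrt{10})N-18\sqrt2+(8\sqrt2-4\sqrt5)t}{3\sqrt3\,S}.
\end{align*}
Table \ref{table:nodes} shows the resulting values of $G$. Multiplying the weighted sums by $3/(4\pi^2)$ yields the numbers used in Step 4.

\begin{table}[ht]
\centering
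\begin{tabular}{cc|cc}
Node $t$&Weight&$G(t)$, Borda&$G(t)$, Bucklin\\
\hline
0.03376524&0.08566225&0.150357&0.773910\\
0.16939531&0.18038079&0.175764&0.862114\\
0.38069041&0.23395697&0.225246&0.982600\\
0.61930959&0.23395697&0.298022&1.068947\\
0.83060469&0.18038079&0.378231&1.088251\\
0.96623476&0.08566225&0.436556&1.073485\\
\hline
\multicolumn{2}{c|}{Weighted sum}&0.272629&0.990034
\end{tabular}
\caption{The six-point Gauss--Legendre rule on $[0,1]$.}
\label{table:nodes}
\end{table}

\end{document}
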